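# The Width of a Representation: A Sharp Lower Bound for the Conditional Flow Matching Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder trained through a conditional flow decoder has zero representation gap exactly when it preserves the posterior of the clean sample. This theorem of Cao leaves open what a positive gap measures. The present work answers in terms of Gaussian width. Let $\mathcal A$ be the least attainable velocity loss for a distribution, and let $\mathcal W$ be its largest correlation with a standard Gaussian vector. In every dimension, assuming only a second moment,
$$\mathcal W\le\mathcal A\le1.578\,\mathcal W .$$
The lower constant is optimal, and the upper constant cannot be reduced below $\pi/2=1.5707\ldots$. Consequently, under masking, cropping, or modality removal, the gap of every encoder is at least the width of its remaining uncertainty about the visible coordinates. For encoders that suffice for completion, that width determines the gap within the factor $1.578$. On binary data this gives a finite-risk bound on $I(X;C\mid Z)$ with the exact leading constant. An example shows that the natural extension to arbitrary observations is false.

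## 1 Introduction

A bottleneck usually discards something, so a trained encoder is rarely exactly sufficient. A criterion for sufficiency is most useful when its nonzero values also have a meaning.

Let $X\in\mathbb R^d$ be a clean sample, $C$ an observation of it, and $Z=E(C)$ a representation. Cao [1] trains a flow decoder on $(X_t,t,Z)$, isolates the part $\Delta(E)$ of its Bayes risk caused by replacing $C$ with $Z$, and proves
$$\Delta(E)=0\iff P(X\mid Z)=P(X\mid C).$$
The absence of a finite-risk bound is listed there as a limitation.

The quantity that supplies such a bound is geometric. For a law $\mu$, put
$$\mathcal W(\mu)=\max\{\mathbb E\langle X,G\rangle:\ X\sim\mu,\ G\sim\mathcal N(0,I_d)\},\tag{1}$$
where the maximum is over couplings. Maximizing (1) over laws on a compact set $T$ gives the usual Gaussian width $w(T)=\mathbb E\max_{x\in T}\langle x,G\rangle$. When the observation reveals the coordinates in a random set $S$, the analysis below proves
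$$\Delta(E)\ge\mathbb E\,\mathcal W\big(P(X_S\mid Z,S)\big).$$
There is no dimensional factor and no regularity assumption on the encoder.

The closest comparison lies outside representation learning. Work of Liu [2] and Zadik [3] on majorizing measures makes Gaussian width comparable to an integrated Bayes error, up to universal constants. That integral is the Flow Matching risk. The comparison up to constants is therefore not claimed here. What is new is the optimal lower constant, and an upper constant within $0.5\%$ of optimal in place of the known value $2$.

The contributions are:

- **Width law.** The Bayes risk lies between $\mathcal W$ and $1.578\,\mathcal W$ for every distribution. For product and rotation-invariant laws, the exact upper constant is $\pi/2$.
- **Quantitative sufficiency.** Under masking, the gap dominates a posterior width. On binary data it also bounds the lost information.
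- **Endpoint cost.** The exact flow removes at least half of the excess transport cost of the independent coupling.
- **Extremal examples.** One-hot tokens, sparse bits, Gaussians, and a scale mixture show how far these statements can be improved.

## 2 Related Work

**Flow Matching and sufficiency.** Zero-set characterizations appear in [1], in Zero-Flow Encoders [4], and in summary flow matching [5]. Afonso and Figueiredo [6] evaluate an encoder's risk under a Gaussian surrogate for its posterior. Huang and Huang [7] bound velocity error from below through conditional means, under a Lipschitz budget. Mei et al. [8] study the Bayes risk at each time. Writing denoising risks as integrals of information rests on the I-MMSE formula [9] and is standard for diffusion objectives [10].

**Width and Bayes error.** The functional (1) goes back to Fernique. Liu [2] compares it with a rate-distortion integral. Zadik [3] expresses the width of a set as an area under the error curve of maximum likelihood, and compares the Bayes area with the majorizing-measure functional. In the present notation, this line of work gives $c\,\mathcal W\le\mathcal A\le2\mathcal W$ for a universal $c>0$. The bound $2$ also follows from the transport-cost inequality for rectified flow [11]. To the author's knowledge, neither $c=1$ nor any upper constant below $2$ was known. Related comparisons between width and cardinality on the cube are due to Barvinok and Samorodnitsky [12].

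**Optimal transport.** The proof uses Caffarelli's contraction theorem [13] and a stability argument of Ambrosio, reported by Gigli [14]. Applying $\log x\le x-1$ to a transport Jacobian is the device behind Talagrand's inequality [15]. Lemma C.2 extends an identity of Kolesnikov [16] from the Jacobian to functions of it. Flow maps need not be optimal transport maps [17]; this is the source of the small loss in the upper constant.

## 3 Gaussian Width and the Representation Gap

### 3.1 The gap is an area under an information curve

Assume $\mathbb E|X|^2<\infty$. The path is the principal one in [1], with a zero-noise endpoint:
$$X_t=tX+(1-t)X_0,\qquad X_0\sim\gamma=\mathcal N(0,I_d),\qquad t\sim\mathrm{Unif}[0,1].$$
The source is independent of $(X,C)$. A source of standard deviation $s_0$ multiplies every Bayes risk below by $s_0$.

**Definition 3.1 (Bayes risk and gap).** For $X\sim\mu$, let
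$$\mathcal A(\mu)=\inf_v\ \mathbb E\,|v(X_t,t)-(X-X_0)|^2 .$$
Write $\mathcal A(X\mid Z)=\mathbb E\,\mathcal A(P(X\mid Z))$, and define $\mathcal W(X\mid Z)$ likewise. The representation gap is
$$\Delta(E)=\mathcal A(X\mid Z)-\mathcal A(X\mid C).$$

This is $\Delta^v_{\rm rep}$ in [1, Theorem 3.4], or equivalently $\Delta^x_{\rm rep}$ with the velocity weight.

An observation is a *mask* if $C=(S,X_S)$ for a random $S\subseteq\{1,\dots,d\}$, which may depend on $X$. An encoder is *completion sufficient* if $Z$ determines $S$, and $X_S$ and $X_{S^c}$ are independent given $Z$. Such an encoder keeps everything needed to generate the hidden coordinates.

Let $Y_s=sX+N$, with $N\sim\gamma$ independent of $(X,C)$.

**Proposition 3.2 (Gap decomposition).** One has
$$\mathcal A(\mu)=\int_0^\infty\operatorname{mmse}(X\mid Y_s)\,ds=\int_0^\infty I(X;Y_s)\frac{ds}{s^2},\qquad \Delta(E)=\int_0^\infty I(C;Y_s\mid Z)\frac{ds}{s^2}.\tag{2}$$
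For a mask, $\Delta(E)\ge\mathcal A(X_S\mid Z,S)$, with equality for completion-sufficient encoders.

### 3.2 The Bayes risk is a width

Set
$$\eta=\frac34\Big(\frac53-\frac\pi2\Big)^2<0.0069,\qquad\kappa=\frac\pi2+\eta<1.578 .$$

**Theorem 3.3 (Width law).** For every $d$ and every law $\mu$ on $\mathbb R^d$ with finite second moment,
$$\boxed{\ \mathcal W(\mu)\le\mathcal A(\mu)\le\kappa\,\mathcal W(\mu).\ }$$
The constant $1$ is optimal, and $\kappa$ cannot be replaced by a number below $\pi/2$. For products of one-dimensional laws and for rotation-invariant laws, $\kappa$ can be replaced by $\pi/2$.

In particular, $w(T)\le\sup_{\mu\text{ on }T}\int_0^\infty\operatorname{mmse}(X\mid Y_s)\,ds\le1.578\,w(T)$ for every compact $T$.

**Proof idea.** Let $H_s$ be the Jacobian of the optimal transport map from the law of $Y_s$ to $\gamma$. Width and risk turn out to be two spectral averages of this one matrix:
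$$\mathcal W=\int_0^\infty\mathbb E\operatorname{tr}(I_d-H_s)\frac{ds}{s^2},\qquad\mathcal A=\int_0^\infty\mathbb E[-\log\det H_s]\frac{ds}{s^2}.\tag{3}$$
The lower bound is then $1-h\le-\log h$.

For the upper bound, the proof follows the entropy of points on the transport geodesic between the two laws. It averages these entropies with weights that make the calculation exact for Gaussians. Third derivatives of the transport potential contribute with a favorable sign. They absorb all but $\eta\mathcal W$ of the error caused by the motion of the optimal coupling. Appendix C contains the proof.

### 3.3 Quantitative sufficiency under masking

**Corollary 3.4 (Lower bound for every encoder).** For a mask and any encoder,
$$\boxed{\ \Delta(E)\ge\mathcal W(X_S\mid Z,S).\ }$$
If $E$ is completion sufficient, then also $\Delta(E)\le\kappa\,\mathcal W(X_S\mid Z)$. For an arbitrary observation, every decoder's velocity loss is at least $\mathcal W(X\mid Z)$.

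This follows by applying Theorem 3.3 to the conditional laws in Definition 3.1 and Proposition 3.2. The second statement prices a design choice in [1], where visible modalities remain Flow targets. An encoder that already solves the completion problem pays the width of the visible detail it drops, within a factor of $1.578$.

**Corollary 3.5 (Lost information on binary data).** Let $X\in\{\pm1\}^d$, let $C$ be a mask, and suppose that $Z$ determines $S$. Write $\Delta=\Delta(E)$. As $\Delta/d\to0$, uniformly over dimensions, data laws, mask laws, and encoders,
$$I(X;C\mid Z)\le(1+o(1))\,\Delta\sqrt{\tfrac18\log(d/\Delta)} .$$
The constant $1/8$ is optimal.

**Corollary 3.6 (Clipped weights).** Replace the velocity weight by $\min\{(1-t)^{-2},w_{\max}\}$ with $w_{\max}>1$, and put $\sigma=1/(\sqrt{w_{\max}}-1)$. For a mask, the resulting gap is at least the smoothed width
$$\mathcal W(X_S+\sigma N_S\mid Z,S)-\sigma\,\mathbb E|S| .$$

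### 3.4 Endpoint cost

Let $u_Z$ be the Bayes field. Define the independent cost, the optimal cost, and the kinetic energy by
$$c_{\rm ind}=\mathbb E|X-X_0|^2,\qquad c_{\rm opt}=\mathbb E\,W_2^2(P(X\mid Z),\gamma),\qquad c_{\rm flow}=\mathbb E|u_Z(X_t,t,Z)|^2 .$$

**Corollary 3.7 (The exact flow goes at least halfway).**
$$\tfrac12(c_{\rm ind}-c_{\rm opt})\le c_{\rm ind}-c_{\rm flow}\le0.789\,(c_{\rm ind}-c_{\rm opt}).$$
Whenever the conditional ODE realizes the path, as in [1, Theorem 3.9], its map from noise to sample has quadratic cost at most $(c_{\rm ind}+c_{\rm opt})/2$.

## 4 Controlled Examples

In the first three examples $C=X$ and the encoder is constant, so $\Delta=\mathcal A$. If $X$ has Shannon entropy $\mathsf H$ and total variance $V$, then $I(X;Y_s)\le\min\{\mathsf H,Vs^2/2\}$. By (2),
$$\mathcal A\le\sqrt{2V\mathsf H}.\tag{4}$$

**One-hot tokens approach the lower constant.** Let $X$ be uniform on the standard basis of $\mathbb R^d$. Selecting the largest coordinate of $G$ gives $\mathcal W=\mathbb E\max_iG_i\sim\sqrt{2\log d}$. By (4), $\mathcal A\le\sqrt{2\log d}$. Hence $\mathcal A/\mathcal W\to1$.

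**Gaussians force $\pi/2$.** For $X\sim\mathcal N(0,\lambda^2)$, one has $\mathcal W=\lambda$ and
$$\mathcal A=\int_0^\infty\frac{\lambda^2\,ds}{1+s^2\lambda^2}=\frac\pi2\lambda .$$

**Sparse bits attain the information bound.** Let the coordinates be independent signs, each positive with probability $p\to0$. Let $\varphi$ be the standard normal density and $z_p$ its upper $p$-quantile. The width and entropy of one coordinate are
$$x_p=2\varphi(z_p)\sim2p\sqrt{2\log(1/p)},\qquad\mathsf H_p\sim p\log(1/p)\sim x_p\sqrt{\tfrac18\log(1/x_p)} .\tag{5}$$
Theorem 3.3 and (4) give $\Delta\sim d\,x_p$, while $I(X;C\mid Z)=d\,\mathsf H_p$. This is asymptotic equality in Corollary 3.5.

**The lower bound does not extend to differences of widths.** The definition of $\Delta$ suggests a bound $\Delta\ge c\,[\mathcal W(X\mid Z)-\mathcal W(X\mid C)]$ for all observations. No $c>0$ works.

Let $C$ be a fair bit in $\{0,1\}$, let $X=CG'/\sqrt d$ with $G'\sim\gamma$ independent, and let $Z$ be constant. Comparing both conditional laws of $Y_s$ with $\gamma$ gives $I(C;Y_s)\le\min\{\log2,\ s^4/(8d)\}$. Thus $\Delta=O(d^{-1/4})$.

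Here $\mathcal W(X\mid C)=\sqrt d/2$. To bound $\mathcal W(X)$, take $G\sim\gamma$ independent of $G'$, and let $r$ be the median of $|G|$. Realize the law of $X$ as $\mathbf 1\{|G|>r\}\,|G'|\,G/(\sqrt d\,|G|)$. Then
$$\mathcal W(X)\ge\frac{\mathbb E|G|}{2\sqrt d}\Big(\mathbb E|G|+\mathbb E\big||G|-r\big|\Big)=\frac{\sqrt d}2+\frac1{2\sqrt\pi}+o(1),$$
because $|G|-\sqrt d$ tends to $\mathcal N(0,1/2)$, with convergence of moments. The difference of widths stays bounded away from zero while the gap vanishes.

## 5 Limitations

The best upper constant in general dimension is not determined. It lies in $[\pi/2,\ \pi/2+0.0069]$, and $\pi/2$ is the natural conjecture.

The results concern population risks, a Gaussian source, and uniform time with the exact or clipped velocity weight. They say nothing about optimization.

The upper bound in Corollary 3.4 needs a hypothesis such as completion sufficiency. If a hidden coordinate is a large multiple of a visible one, the gap can exceed the visible width by any factor.

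## 6 Conclusion

Under masking, the zero-set theorem of [1] is the boundary case of a dimension-free inequality. The gap is at least the Gaussian width of what the encoder leaves unresolved among the visible coordinates, and the constant cannot be raised. For completion-sufficient encoders, no lower bound of any form can exceed this one by more than a factor of $1.578$.

## AI Use Statement

This manuscript, including its proofs, was produced by an AI system.

## Appendix A: Notation and Cited Results

Logarithms are natural, and $\operatorname{Ent}$ denotes differential entropy. Three published results are used.

1. **I-MMSE** [9]. If $\mathbb E|X|^2<\infty$, then $I(X;Y_s)=\int_0^su\operatorname{mmse}(X\mid Y_u)\,du$.
2. **Brenier maps** [13, 18]. Let $p$ be a smooth positive density on $\mathbb R^d$ with finite second moment and $-D^2\log p\preceq I_d$. The optimal transport map from $p$ to $\gamma$ is a smooth, $1$-Lipschitz diffeomorphism. Its inverse is $\nabla\Phi$ for a smooth $\Phi$ with $D^2\Phi\succeq I_d$.
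3. **Entropy chain rule** [19, Sections 10.1.2 and 10.4]. Let $s\mapsto V_s$ be a Lipschitz curve of random vectors in $L^2$. Suppose they have smooth positive densities $q_s$, finite entropy, and uniformly bounded Fisher information. Then $\operatorname{Ent}(V_s)$ is locally absolutely continuous, and for almost every $s$,
$$\tfrac d{ds}\operatorname{Ent}(V_s)=-\mathbb E\langle\nabla\log q_s(V_s),\dot V_s\rangle .$$

The third result is usually stated with the tangent velocity of the curve of laws. That velocity is the projection of $\mathbb E[\dot V_s\mid V_s]$ onto the tangent space. The score belongs to that space, so the two forms agree.

## Appendix B: Proof of the Gap Decomposition

Since $X-X_0=(X-X_t)/(1-t)$, the Bayes risk at time $t$ is $(1-t)^{-2}\operatorname{mmse}(X\mid X_t)$. Substituting $s=t/(1-t)$ gives the first equality in (2).

The second follows from I-MMSE and integration by parts. The boundary terms vanish because $I(X;Y_s)\le\frac d2\log(1+s^2\mathbb E|X|^2/d)$. The formula for $\Delta$ follows from
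$$I(X;Y_s\mid Z)-I(X;Y_s\mid C)=I(C;Y_s\mid Z).$$

For a mask, the chain rule gives
$$I(C;Y_s\mid Z)=I(X_S;Y_{s,S}\mid Z,S)+I(S;Y_s\mid Z)+I(X_S;Y_{s,S^c}\mid Y_{s,S},Z,S).\tag{6}$$
The first term integrates to $\mathcal A(X_S\mid Z,S)$. The other two are nonnegative, and they vanish under completion sufficiency. ∎

## Appendix C: Proof of the Width Law

### C.1 Reduction to bounded data

Let $\mu_n$ be $\mu$ conditioned on the ball of radius $n$. Then $\mu_n\to\mu$ in $W_2$. Since $\mathcal W$ is $\sqrt d$-Lipschitz in $W_2$, it follows that $\mathcal W(\mu_n)\to\mathcal W(\mu)$.

With $\varphi_d$ the density of $\gamma$,
$$\operatorname{mmse}(X\mid Y_s)=\mathbb E|X|^2-\int\frac{\big|\int x\,\varphi_d(y-sx)\,\mu(dx)\big|^2}{\int\varphi_d(y-sx)\,\mu(dx)}\,dy .$$
For $\mu_n$ the integrand converges pointwise, and for large $n$ it is at most $2\int|x|^2\varphi_d(y-sx)\,\mu(dx)$. So the error converges for each $s$. For large $n$ the error is also at most $\min\{2\mathbb E|X|^2,d/s^2\}$, whence $\mathcal A(\mu_n)\to\mathcal A(\mu)$.

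It therefore suffices to treat bounded $X$.

### C.2 Motion of the optimal coupling

Let $p_s$ be the density of $sX+N$, and let $m_s(y)=\mathbb E[X\mid sX+N=y]$. Differentiation gives
$$-\nabla\log p_s=y-sm_s,\qquad Dm_s=s\operatorname{Cov}(X\mid y)\succeq0,\qquad\partial_sp_s+\operatorname{div}(p_sm_s)=0 .$$
The field $m_s$ is smooth and bounded. It is Lipschitz in $y$, locally uniformly in $s$.

For the rest of this appendix, $Y_s$ denotes the solution of $\dot Y_s=m_s(Y_s)$ with $Y_0\sim\gamma$. It has density $p_s$ and is a Lipschitz curve in $L^2$. With $\xi=-\nabla\log p_s(Y_s)$,
$$s\dot Y=Y-\xi,\qquad\mathbb E|\xi|^2\le d.\tag{7}$$
The bound holds because $-\nabla\log p_s(y)=\mathbb E[N\mid sX+N=y]$.

Result 2 of Appendix A applies to $p_s$. It gives $G_s\sim\gamma$ with $Y_s=\nabla\Phi_s(G_s)$. Put
$$K=D^2\Phi_s(G_s)\succeq I_d,\qquad H=K^{-1},\qquad M(s)=\mathbb E\langle Y_s,G_s\rangle=\mathcal W(p_s).$$
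The subscript $s$ is omitted when it is fixed.

**Lemma C.1 (Stability).** The curve $G_s$ is Lipschitz in $L^2$. For almost every $s$, the vector $\zeta=s\dot G_s$ satisfies
$$\mathbb E\langle G,\zeta\rangle=\mathbb E\langle Y,\zeta\rangle=0,\qquad\mathbb E\langle\xi,\zeta\rangle\le-\mathbb E|\zeta|^2 .$$

*Proof.* Strong convexity gives
$$\Phi_s(G_u)\ge\Phi_s(G_s)+\langle Y_s,G_u-G_s\rangle+\tfrac12|G_u-G_s|^2 .$$
The function $\Phi_s$ is $\gamma$-integrable because its gradient lies in $L^2(\gamma)$. Both $G_u$ and $G_s$ have law $\gamma$, so
$$\mathbb E\langle Y_s,G_s-G_u\rangle\ge\tfrac12\mathbb E|G_u-G_s|^2.\tag{8}$$
Adding (8) to the same inequality with $s$ and $u$ exchanged yields
$$\mathbb E|G_u-G_s|^2\le\mathbb E\langle Y_u-Y_s,G_u-G_s\rangle .$$
Thus $G_s$ is Lipschitz in $L^2$, and hence differentiable almost everywhere. At such points $\mathbb E|\dot G|^2\le\mathbb E\langle\dot Y,\dot G\rangle$.

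Differentiating $\mathbb E|G_s|^2=d$ gives the first orthogonality. By (8), $u\mapsto\mathbb E\langle Y_s,G_u\rangle$ is maximal at $u=s$, which gives the second. The last claim now follows from (7). ∎

### C.3 Gaussian calculus for functions of the Jacobian

Fix $s$ and regard $H$ as a function of $g\sim\gamma$. For a matrix field $A$, let
$$(\delta A)_i=\sum_j(g_jA_{ij}-\partial_jA_{ij})$$
be its Gaussian divergence. For $a\in C^\infty[0,1]$, write $\xi[a]=\delta(a(H))$. This is linear in $a$, and $\xi[1]=G$.

For $c\in[0,1]$, put $r_c(h)=h/(1+ch)$, so that $r_c(H)=(K+cI_d)^{-1}$. The vector $V=Y+cG$ is the image of $G$ under a diffeomorphism with Jacobian $K+cI_d$. For every test field $f$, Gaussian integration by parts gives $\mathbb E\langle\xi[r_c],f(V)\rangle=\mathbb E\operatorname{div}f(V)$. Hence, if $q$ is the density of $V$,
$$\xi[r_c]=-\nabla\log q(V),\qquad\text{and in particular}\quad\xi[\mathrm{id}]=\xi.\tag{9}$$

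At each point, take an orthonormal eigenbasis of $H$, with eigenvalues $h_i\in(0,1]$. Let $\Phi_{ijk}$ be the third derivatives in that basis. Define
$$w_{ijk}=\Phi_{ijk}^2h_i^2h_jh_k\ge0,\qquad a_{ij}=\frac{a(h_i)-a(h_j)}{h_i-h_j},$$
with $a_{ij}=a'(h_i)$ when the two eigenvalues coincide.

**Lemma C.2 (Products of scores).** For $a,b\in C^\infty[0,1]$, the vectors $\xi[a]$ and $\xi[b]$ lie in $L^2$, and
$$\mathbb E\langle\xi[a],\xi[b]\rangle=\mathbb E\operatorname{tr}\big(a(H)b(H)\big)+\mathbb E\sum_{ijk}w_{ijk}\,a_{ij}b_{ik},\tag{10}$$
$$\mathbb E\langle\xi[a],Y\rangle=\mathbb E\operatorname{tr}\big(a(H)K\big).\tag{11}$$
All terms are finite.

*Proof.* For smooth compactly supported matrix fields, two integrations by parts give
$$\mathbb E\langle\delta A,\delta B\rangle=\mathbb E\sum_{ij}A_{ij}B_{ij}+\mathbb E\sum_{ijk}\partial_kA_{ij}\,\partial_jB_{ik}.\tag{12}$$
In the eigenbasis, the derivative of a matrix function is
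$$(\partial_ka(H))_{ij}=-a_{ij}h_ih_j\Phi_{ijk}.$$
By symmetry of $\Phi_{ijk}$, the last integrand of (12) for $A=a(H)$ and $B=b(H)$ is the last integrand of (10). It remains to justify a cutoff.

Suppose first that $a(0)=b(0)=0$. Choose smooth compactly supported $\chi_n\uparrow1$ with $|\nabla\chi_n|=O(1/n)$, and apply (12) to $\chi_na(H)$ and $\chi_nb(H)$. Put $D=\sum w_{ijk}$. Constants below may depend on $a$, $b$, and $d$.

A term with one derivative on the cutoff is bounded by a constant times
$$\frac{\chi_n}n\sum_{ik}h_i^2h_k|\Phi_{iik}|\le\frac{\chi_n}n\sum_{ik}\sqrt{w_{iik}}=O\Big(\frac{\chi_n\sqrt D}n\Big).$$
The term with two derivatives on the cutoff is $O(n^{-2})$. Also, $\delta(\chi_na(H))=\chi_n\xi[a]+O(1/n)$.

Take $a=b=\mathrm{id}$. The left side of (12) stays bounded, by (7) and (9). Therefore
$$\mathbb E\chi_n^2D\le O(1)+O(1)\sqrt{\mathbb E\chi_n^2D},$$
and so $\mathbb ED<\infty$. For general $a=b$, the right side of (12) is now bounded, and Fatou's lemma gives $\xi[a]\in L^2$. Dominated convergence proves (10) when $a(0)=b(0)=0$.

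One integration by parts against $\chi_nG$ gives $\mathbb E\langle\xi[a],G\rangle=\mathbb E\operatorname{tr}a(H)$. This extends (10) to all $a$ and $b$.

Finally, integrate by parts against $\chi_n\nabla\Phi$. For $a=1$, monotone convergence gives $\mathbb E\operatorname{tr}K=M(s)<\infty$. Dominated convergence then gives (11) for every $a$. ∎

### C.4 The lower bound

By Lemmas C.1 and C.2 and by (7),
$$M=\mathbb E\operatorname{tr}K,\qquad sM'=\mathbb E\langle Y-\xi,G\rangle=\mathbb E\operatorname{tr}(K-H).\tag{13}$$
Hence, almost everywhere,
$$\Big(\frac{M-d}s\Big)'=\frac{\mathbb E\operatorname{tr}(I_d-H)}{s^2}.\tag{14}$$
Since $K\succeq I_d$ and $M\le\sqrt{d(d+s^2\mathbb E|X|^2)}$, one has $0\le M-d\le s^2\mathbb E|X|^2/2$. The Lipschitz property of $\mathcal W$ gives $|M/s-\mathcal W(\mu)|\le d/s$. Thus $(M-d)/s$ tends to $0$ as $s\to0$ and to $\mathcal W(\mu)$ as $s\to\infty$. Integrating (14) proves the first identity in (3).

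The change of variables formula gives
$$i(s):=I(X;sX+N)=\operatorname{Ent}(Y_s)-\operatorname{Ent}(G_s)=\mathbb E\log\det K .$$
With (2), this proves the second identity in (3). Since $1-h\le-\log h$, it follows that $\mathcal W\le\mathcal A$. Stopping the integral at $\bar s$ also gives
$$\int_0^{\bar s}i(s)\frac{ds}{s^2}\ge\frac{M(\bar s)-d}{\bar s}.\tag{15}$$

### C.5 The upper bound

In this subsection $c=\cos\alpha$, and all integrals in $\alpha$ run over $[0,\pi/2]$.

**A comparison function.** For $k\ge1$, define
$$\psi(k)=\frac\pi2(k-1)-\int c\log\frac{k+c}{1+c}\,d\alpha .$$
If $k=1/\cos\theta$, then
$$\psi'(k)=\int\frac{d\alpha}{1+\cos\theta\cos\alpha}=\frac\theta{\sin\theta},\qquad\psi(k)=\theta\tan\theta-\log k .$$
The second formula follows from the first by differentiation and $\psi(1)=0$. Consequently
$$0\le\psi(k)\le\tfrac\pi2(k-1),\qquad(k-k^{-1})\psi'(k)-\psi(k)=\log k.\tag{16}$$
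Put
$$\Psi(s)=\mathbb E\operatorname{tr}\psi(K)=\frac\pi2(M-d)-B(s),$$
where, by the change of variables formula,
$$B(s)=\int c\,\big[\operatorname{Ent}(Y_s+cG_s)-\operatorname{Ent}((1+c)G_s)\big]\,d\alpha .$$

**Differentiating the entropies.** One has $0\le r_c(h)\le h$ and $0\le r_c'\le1$. So (10) gives $\mathbb E|\xi[r_c]|^2\le\mathbb E|\xi|^2\le d$. By (9), the entropy chain rule applies to $Y_s+cG_s$, with derivatives bounded uniformly in $c$. Define
$$f_1(h)=\int c\,r_c(h)\,d\alpha,\qquad f_2(h)=\int c^2r_c(h)\,d\alpha .$$
Fubini's theorem, (7), and Lemma C.2 give, for almost every $s$,
$$\begin{aligned}sB'&=\mathbb E\langle\xi[f_1],Y-\xi\rangle+\mathbb E\langle\xi[f_2],\zeta\rangle\\&=\mathbb E\operatorname{tr}\big(f_1(H)(K-H)\big)-\mathbb E\sum_{ijk}w_{ijk}(f_1)_{ij}+\mathbb E\langle\xi[f_2],\zeta\rangle.\end{aligned}\tag{17}$$

**Absorbing the motion of the coupling.** Let $e(h)=f_2(h)-f_2(1)+\frac13(1-h)$. Then $\xi[f_2]$ equals $\xi[e]+\frac13\xi$ plus a multiple of $G$. By Lemma C.1 and then (10),
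$$\begin{aligned}\mathbb E\langle\xi[f_2],\zeta\rangle&\le\mathbb E\langle\xi[e],\zeta\rangle-\tfrac13\mathbb E|\zeta|^2\le\tfrac34\mathbb E|\xi[e]|^2\\&=\tfrac34\mathbb E\operatorname{tr}e(H)^2+\tfrac34\mathbb E\sum_{ijk}w_{ijk}e_{ij}e_{ik}.\end{aligned}\tag{18}$$
The elementary integrals $\int(1+c)^{-1}d\alpha=1$ and $\int(1+c)^{-2}d\alpha=\frac23$ give, on $[0,1]$,
$$f_1'(h)=\int\frac{c\,d\alpha}{(1+ch)^2}\ge\frac13,\qquad 0\le f_2'(h)=\int\frac{c^2\,d\alpha}{(1+ch)^2}\le\frac\pi4,$$
$$\frac{f_2(1)-f_2(h)}{1-h}=\int\frac{c^2\,d\alpha}{(1+c)(1+ch)}\in\Big[\frac\pi2-\frac43,\ 2-\frac\pi2\Big].$$
The bound on $f_2'$ shows that $|e'|\le\frac12$. Hence
$$\tfrac34e_{ij}e_{ik}\le\tfrac3{16}<\tfrac13\le(f_1)_{ij}.$$
The displayed interval has midpoint $\frac13$, so $|e(h)|\le(\frac53-\frac\pi2)(1-h)$. Hence $\frac34e(h)^2\le\eta(1-h)$. Substituting (18) into (17) now yields
$$sB'\le\mathbb E\operatorname{tr}\big(f_1(H)(K-H)\big)+\eta\,\mathbb E\operatorname{tr}(I_d-H).\tag{19}$$

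**Integration.** Note that $\psi'(k)=\frac\pi2-f_1(1/k)$. Combining (13), (16), and (19) gives
$$\Big(\frac\Psi s\Big)'\ge\frac{i(s)-\eta\,\mathbb E\operatorname{tr}(I_d-H)}{s^2}.$$
The function $\Psi$ is locally absolutely continuous, and $0\le\Psi/s\le\frac\pi2(M-d)/s\le\frac\pi2\mathcal W$. Integrating and using (3) gives $\mathcal A-\eta\mathcal W\le\frac\pi2\mathcal W$, which is the claimed bound.

**The exact cases.** In dimension one, the flow $Y_0\mapsto Y_s$ is increasing. For a rotation-invariant law, it is radial and increasing in the radius. In both cases it is the Brenier map, so $G_s=Y_0$ and $\zeta=0$. Then (17) gives (19) with $\eta=0$. The reduction in C.1 preserves both cases.

Product laws follow because $\mathcal A$ and $\mathcal W$ add over independent coordinates. The claims about optimal constants follow from the first two examples of Section 4. ∎

## Appendix D: Proofs of the Corollaries

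**Proof of Corollary 3.5.** For any random vector $U$ with finite second moment,
$$\mathcal W(U)\ge\sum_j\mathcal W(U_j\mid U_{<j}).$$
To see this, generate $(U_j,G_j)$ successively from an optimal coupling of $P(U_j\mid U_{<j})$ with $\mathcal N(0,1)$. Each $G_j$ is independent of the past, so $G$ is standard Gaussian.

Fix $\varepsilon>0$. By (5), symmetry under $p\mapsto1-p$, and compactness, there is $L_\varepsilon\ge0$ such that $\mathsf H_p\le F(x_p)$ for all $p\in[0,1]$, where
$$F(x)=(1+\varepsilon)\,x\sqrt{\tfrac18(1-\log x)}+L_\varepsilon x .$$
The function $F$ is increasing and concave on $[0,1]$, with $F(0)=0$, and $x_p<1$.

Since $Z$ determines $S$, one has $I(X;C\mid Z)=\mathsf H(X_S\mid Z)$. Apply the chain rule for Shannon entropy, assign width zero to the hidden coordinates, and use Jensen's inequality. For $\Delta\le d$, Corollary 3.4 then gives
$$I(X;C\mid Z)\le d\,F\big(\mathcal W(X_S\mid Z)/d\big)\le d\,F(\Delta/d).$$
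Let $\Delta/d\to0$, and then $\varepsilon\to0$. Optimality is the sparse example of Section 4. ∎

**Proof of Corollary 3.6.** The clipped weight equals the velocity weight for $s\le\bar s=1/\sigma$. Put $j(s)=I(C;Y_s\mid Z)$. By I-MMSE, the clipped gap is at least
$$\int_0^{\bar s}\frac{j'(s)}s\,ds\ge\int_0^{\bar s}\frac{j(s)}{s^2}\,ds .$$
Use (6), and then apply (15) to $P(X_S\mid Z,S)$ in dimension $|S|$. Inequality (15) extends to unbounded laws by the approximation in C.1. Its right side is the stated smoothed width, by homogeneity of $\mathcal W$. ∎

**Proof of Corollary 3.7.** Orthogonality of conditional expectation gives $c_{\rm ind}-c_{\rm flow}=\mathcal A(X\mid Z)$. Expanding the quadratic cost gives $c_{\rm ind}-c_{\rm opt}=2\mathcal W(X\mid Z)$. Theorem 3.3 yields both inequalities, since $\kappa/2<0.789$. By Jensen's inequality, the mean squared displacement of the ODE is at most $c_{\rm flow}$. ∎
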